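# Exact Asymptotics for the Universal Approximation Property of Winner-Take-All Emotional Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**— This paper sharpens the universal approximation theorem for winner-take-all emotional neural networks (WTAENN) to an exact asymptotic law. For tanh neurons and every $C^2$ target $g$ of $n$ variables with values in the range of the network, the least number $N(g,\varepsilon)$ of competing parts that gives uniform error $\varepsilon$ satisfies $\varepsilon^{n/2}N(g,\varepsilon)\to\int\Theta(M_g)$. Here $M_g$ is an explicit modification of the Hessian, and $\Theta$ is a geometric density that vanishes unless its argument is positive definite. The error with $m$ parts is therefore $o(m^{-2/n})$ exactly when $M_g$ is nowhere positive definite. Under explicit curvature conditions, $C^3$ targets are approximated at the rates $m^{-6/(3n-1)}$ and $m^{-6/(3n-2)}$, and both exponents are optimal. Two example functions illustrate the results.

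*Keywords:* Emotional Neural Networks; Winner-Take-All; Universal Approximation; Saturation; Voronoi Diagrams.

## 1. Introduction

In a WTAENN, several parts compete for each input, and the winner answers with an excitatory (amygdala) signal minus an inhibitory (orbitofrontal) signal. Lotfi and Akbarzadeh-T. [12] introduced the architecture and proved its universal approximation property. That property does not say how many parts a given function needs, which is the question answered here.

The closest quantitative results concern mixtures of experts. Jiang and Tanner [10] obtained the order $m^{-2/n}$ for $m$ generalized linear experts, and Mendes and Jiang [13] obtained higher orders with polynomial experts. Kratsios et al. [11] gave rates for (P)ReLU experts with nearest-prototype routing, and He et al. [9] used nearest-center routing to approximate Lipschitz functions. Dar [6] derived an asymptotic mean square error formula for constant experts in one dimension, and an upper bound in higher dimensions. Davydov, Kozynenko and Skorokhodov [7] studied the higher order that piecewise constants attain on elongated convex cells.

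Exact limits are classical in quantization [18] and in the approximation of convex bodies by polytopes [4, 8, 17]. They are also known for convex functions [3] and for polynomial interpolation on adapted blocks [2]. I borrow from this literature the method of freezing the Hessian, solving a local problem and integrating. The role of the covering density comes from Schneider [17] and Gruber [8].

Two further difficulties arise for a WTAENN. A part has only two bounded neurons and no output weights, so one must find out which curvatures it can reproduce. Also, Euclidean Voronoi cells cannot be prescribed freely, so locally optimal patterns interfere where they meet. To my knowledge, the resulting limit law, saturation criterion and faster rates are new.

Section 2 fixes the model. Section 3 proves the limit law, and Section 4 the faster rates. Section 5 gives examples, and Section 6 concludes.

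## 2. The WTAENN Architecture

Part $i$ has a center $c_i\in\mathbb R^n$ and a *response*
$$E_i(x)=\tanh\big(v_i\cdot x+v_{i,0}\max_j x_j+a_i\big)-\tanh(w_i\cdot x+b_i).\tag{1}$$
The output at $x$ is the response of the part minimizing $|x-c_i|$, with ties going to the smallest index. The *cell* of a part is the closed convex set on which it attains the minimum.

Only the abstract and references of [12] were available to me, so (1) is the architecture as I recall it. The tanh activation and the separate biases of each part should be read as assumptions of the present paper. Logistic neurons reduce to (1) on doubling the target.

I also consider *weighted competition*, in which the winner minimizes $|x-c_i|^2+h_i$. This is the same as minimizing arbitrary affine scores, and the cells form a power diagram [1]. It arises when an extra input is clamped to 1, and that input also supplies the separate biases.

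Let $N(g,\varepsilon)$ be the least number of parts giving error at most $\varepsilon$ throughout a compact set $U$. Let $N^*(g,\varepsilon)\le N(g,\varepsilon)$ be the same number for weighted competition.

Call a response *plain* if $v_{i,0}=0$. All constructions below use plain responses. On a ball that misses the *walls* $\{x_j=x_k\}$, $j\ne k$, every response equals a plain one. The negative of a response is again a response.

## 3. Exact Asymptotics of Universal Approximation

### 3.1. The main theorem

For a $C^2$ function with $|g|<2$, put
$$M_g=\operatorname{sgn}(g)\,D^2g-\frac{2(1-|g|)}{|g|(2-|g|)}\,\nabla g\,\nabla g^{T}$$
where $g\neq0$, and $M_g=0$ where $g=0$.

For $A\succ0$ let $B_A=\{z:z^TAz\le4\}$. Let $\nu(A,R)$ be the least size of a set of centers such that every Voronoi cell meets $[0,R]^n$ in a subset of a translate of $B_A$. Define
$$\Theta(A)=\lim_{R\to\infty}\frac{\nu(A,R)}{R^n},\qquad \Theta^*(A)=\frac{\vartheta_n\sqrt{\det A}}{2^n\operatorname{vol}(B^n)}.$$
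Here $B^n$ is the unit ball and $\vartheta_n$ is the least density of a covering of $\mathbb R^n$ by equal balls. Thus the least number of translates of $B_A$ covering $[0,R]^n$ is $(\Theta^*(A)+o(1))R^n$ [16]. Set $\Theta(A)=\Theta^*(A)=0$ if $A$ is not positive definite.

**Theorem 1.** *Let $U\subset\mathbb R^n$ be compact with boundary of measure zero. Let $g$ be $C^2$ near $U$, with $|g|<2$. Then*
$$\lim_{\varepsilon\to0}\varepsilon^{n/2}N(g,\varepsilon)=\int_U\Theta(M_g)\,dx,$$
$$\lim_{\varepsilon\to0}\varepsilon^{n/2}N^*(g,\varepsilon)=\frac{\vartheta_n}{2^n\operatorname{vol}(B^n)}\int_{U\cap\{M_g\succ0\}}\sqrt{\det M_g}\,dx.$$
*Both limits are finite. The corresponding upper bounds hold for every compact $U$.*

Approximating first by polynomials recovers universal approximation for all continuous targets with $|g|\le2$, which is the largest class that (1) allows.

**Lemma 1.** *The limit defining $\Theta$ exists, and $\Theta$ is monotone and continuous on symmetric matrices. For $A\succ0$,*
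$$\Theta^*(A)\le\Theta(A)\le(n/16)^{n/2}\sqrt{\det A},$$
*with equality on the left if $A$ is a multiple of the identity.*

*Proof.* Let $d=\operatorname{diam}B_A$. A cube of side $R'$ contains $\lfloor R'/(R+2d)\rfloor^n$ cubes of side $R$ at mutual distance at least $2d$. No admissible cell meets two of them, and at least $\nu(A,R)$ cells meet each. Hence
$$\liminf_{R'\to\infty}\nu(A,R')/R'^n\ge\nu(A,R)/(R+2d)^n$$
for every $R$, so the limit exists.

The lower bound holds because the cells cover the cube. If $B_A$ is a ball, the centers of any covering are admissible, which gives equality. For the upper bound, use the rectangular lattice along the eigenvectors of $A$ with spacings $4/\sqrt{n\mu_j}$, where $\mu_j$ are the eigenvalues.

By definition, $\Theta$ is monotone and $\Theta(tA)=t^{n/2}\Theta(A)$. This gives continuity on the positive definite cone, and the upper bound gives continuity at its boundary. ∎

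**Corollary 1 (saturation).** *Under the hypotheses of Theorem 1, let $e_m(g)$ be the infimum of the uniform error with at most $m$ parts. Then*
$$m^{2/n}e_m(g)\to\Big(\int_U\Theta(M_g)\Big)^{2/n}.$$
*In particular, $e_m(g)=o(m^{-2/n})$ if and only if $M_g$ is positive definite at no interior point of $U$.*

This follows by inverting the first limit in Theorem 1 and using Lemma 1.

### 3.2. What a single part can reproduce

Put $\lambda(t)=\log\frac{2-t}{t}$ for $0<t<2$. Where $g>0$, write $\varphi=\lambda\circ g$. Then $\lambda'<0$ and
$$D^2\varphi=\lambda'(g)\,M_g.\tag{2}$$
A plain response can be written with affine functions $u_1,u_2$ as
$$E=\tanh(-u_1/2)-\tanh(u_2/2)=\frac{2(1-e^{u_1+u_2})}{(1+e^{u_1})(1+e^{u_2})}.\tag{3}$$
It is positive exactly where $u_1+u_2<0$. There $\lambda(E)=\Phi(u_1,u_2)$, with
$$\Phi=\log\frac{e^{u_1}+e^{u_2}+2e^{u_1+u_2}}{1-e^{u_1+u_2}}.$$
Concavity of $\log E$ is known from ordinal regression [15]. The exact limit requires the stronger fact that $\lambda(E)$ is convex.

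**Lemma 2.** *Let $\gamma=\nabla\Phi$ and $\Gamma=D^2\Phi$. Then $\Gamma\succ0$. On the curve $\{\Phi=t\}$, the function $\kappa=\gamma^T\Gamma^{-1}\gamma$ takes every value in $[1+2e^{-t},\infty)$. The sets $\{|\Phi|\le K,\ \kappa\le K\}$ are compact.*

*Proof.* Expand the denominator as a geometric series. Then $e^\Phi=\sum_k q_ke^{k\cdot u}$ with $q_k\ge0$, and $q_k>0$ for $k=(1,0),(0,1),(1,1)$. So $\Gamma$ is the covariance matrix of a distribution not supported on a line, and is positive definite.

The level curve is the connected graph
$$e^{u_2}=\frac{e^t-e^{u_1}}{1+(2+e^t)e^{u_1}},\qquad u_1<t.$$
On the diagonal, $\Phi(u,u)=\log(2e^u/(1-e^u))$. By symmetry, $\gamma$ is there an eigenvector of $\Gamma$ parallel to $(1,1)$. Hence $\kappa$ is the squared first derivative of $\Phi(u,u)$ divided by its second derivative, which is $e^{-u}=1+2e^{-t}$.

As $u_1\to-\infty$ along the curve, $u_2\to t$, and $\Phi-u_2$ is $O(e^{u_1})$ together with its first two derivatives. Thus $\gamma\to(0,1)$, $\Gamma\to0$ and $\kappa\to\infty$, uniformly for bounded $t$. The other end is symmetric. This proves the last two claims. ∎

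**Lemma 3.** *Let $g$ and a plain response $E$ be positive on a compact convex set $F$, with $|\varphi-\lambda(E)|\le\eta$. Suppose $z^TD^2\varphi\,z\le-z^TAz$ on $F$ for all $z\in F-F$. Then some $y\in F$ satisfies $(x-y)^TA(x-y)\le4\eta$ for all $x\in F$.*

*Proof.* Let $y$ minimize $\psi=\lambda(E)-\varphi$ on $F$, so that $\nabla\psi(y)\cdot(x-y)\ge0$. Since $\lambda(E)$ is convex,
$$2\eta\ge\psi(x)-\psi(y)\ge\tfrac12(x-y)^TA(x-y).\qquad∎$$

In directions in which $\varphi$ is convex, a part can instead cancel the curvature.

**Lemma 4.** *Let $g(y)>0$, $t=\varphi(y)$, $G=\nabla\varphi(y)$ and $H=D^2\varphi(y)$. Let $L$ be either*

*(a) the line spanned by a unit vector $e$ with $e^THe>0$; or*

*(b) any two-dimensional subspace containing $X=H^{-1}G$, provided that $H\succ0$ and $G^TH^{-1}G\ge1+2e^{-t}$.*

*Then there is a plain response $E$ with the value and gradient of $g$ at $y$, such that $D^2(g-E)(y)$ annihilates $L$. Its parameters are bounded when the data range over a compact set on which the hypotheses hold.*

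*Proof.* Take $(u_1,u_2)=p+\Lambda(x-y)$ in (3), with $\Phi(p)=t$, and evaluate $\gamma,\Gamma,\kappa$ at $p$. By the chain rule it suffices to arrange
$$\Lambda^T\gamma=G,\qquad \Lambda^T\Gamma\Lambda\,l=Hl\quad(l\in L).\tag{4}$$

(a) Choose $p$ with $\kappa=1+2e^{-t}+(G\cdot e)^2/e^THe$. The minimum of $\xi^T\Gamma\xi$ on the line $\gamma\cdot\xi=G\cdot e$ is $(G\cdot e)^2/\kappa<e^THe$. So that line contains a point $\xi$ with $\xi^T\Gamma\xi=e^THe$. Moreover,
$$\det(\gamma,\Gamma\xi)^2=\det\Gamma\,\big(\kappa\,e^THe-(G\cdot e)^2\big)>0.$$
Hence the equations $\Lambda^T\gamma=G$ and $\Lambda^T\Gamma\xi=He$ determine $\Lambda$. The vectors $\Lambda e$ and $\xi$ have the same inner products with $\gamma$ and $\Gamma\xi$. So $\Lambda e=\xi$, and (4) holds.

(b) Choose $p$ with $\kappa=G^TH^{-1}G$. There is a linear isometry from $L$ with inner product $H$ onto $\mathbb R^2$ with inner product $\Gamma$ that sends $X$ to $\Gamma^{-1}\gamma$, because these vectors have equal lengths. Extend it by zero on the $H$-orthogonal complement of $L$ to obtain $\Lambda$. The second equation in (4) follows, and its case $l=X$ is the first.

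Boundedness follows from the compactness in Lemma 2, together with the determinant formula in (a) and the inequality $\Lambda^T\Gamma\Lambda\preceq H$ in (b). ∎

For these responses, Taylor's formula gives, uniformly on such compact sets,
$$|g-E|(y+z)\le C\operatorname{dist}(z,L)^2+o(|z|^2).\tag{5}$$

Fix $0<\zeta<1$. Call $A\succ0$ *sufficient on $V$* if, for all small $\varepsilon$ and all $y\in V$, some plain response is within $(1+\zeta)\varepsilon$ of $g$ on $y+\sqrt\varepsilon B_A$.

**Lemma 5.** *Some matrix $A_0$, independent of $\zeta$, is sufficient on a neighborhood of $U$. Almost every $x_0\in U$ has a neighborhood $V$ with a sufficient matrix $A$ such that $\Theta(A)\le\Theta(M_g)+\zeta$ and $\Theta^*(A)\le\Theta^*(M_g)+\zeta$ on $V$.*

*Proof.* Let $\ell$ be the tangent affine function of $\operatorname{artanh}(g/2)$ at $y$. The response $2\tanh\ell$ has error at most $C|x-y|^2$, so a large multiple of $I$ serves as $A_0$.

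For the second claim there are three cases. In each, Lemma 1 gives the required bounds on $\Theta(A)$ and $\Theta^*(A)$ once $\tau>0$ and $V$ are small. In the last two cases we may assume $g(x_0)>0$.

*Case 1: $g(x_0)=0$.* The gradient of a $C^1$ function vanishes almost everywhere on its zero set. Applying this twice, we may assume $D^2g(x_0)=0$. Since $\tanh''(0)=0$, the Hessian of $g-2\tanh\ell$ near $y$ is arbitrarily small for $y$ near $x_0$. So $A=\tau I$ is sufficient on a small $V$.

*Case 2: $M_g(x_0)\succeq0$.* Let $A=M_g(x_0)+\tau I$. Choose an affine $\ell$ so that $F=1+\tanh\ell$ satisfies $F(y)=g(y)+\varepsilon$ and $\nabla F(y)=\nabla g(y)$. As $\lambda(F)=-2\ell$ is affine, (2) gives $M_F=0$. Hence $D^2(g-F)$ is arbitrarily close to $M_g(x_0)$ on $y+\sqrt\varepsilon B_A$ when $V$ and $\varepsilon$ are small. In particular it lies between $-\zeta\tau I/4$ and $A$. On that ellipsoid, therefore,
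$$-(1+\zeta/2)\varepsilon\le g-F\le\varepsilon.$$
Now replace the constant 1 in $F$ by $-\tanh b$, with $b$ sufficiently negative.

*Case 3: $M_g(x_0)$ has a unit eigenvector $e$ with negative eigenvalue.* By (2), Lemma 4(a) applies near $x_0$. By (5), the matrix $A=4C(I-ee^T)+\tau I$ is sufficient. Its determinant tends to zero with $\tau$. ∎

### 3.3. Joining competitive patterns

Cutting off an optimal pattern changes its boundary cells, and new centers can acquire cells of the wrong shape. The next lemma repairs this at negligible cost. Its last step is a stability estimate for nearest points, in the spirit of [5].

**Lemma 6.** *Let $A_0,\dots,A_J\succ0$ and $\zeta>0$. There are $R>0$ and finite sets $Z_j$ with $|Z_j|\le(\Theta(A_j)+\zeta)R^n$ that have the following property. Take finitely many cubes $k+[0,R]^n$, $k\in R\mathbb Z^n$, give each a type $j$, and place the centers $k+Z_j$ for it. Then the cell of each center of type $j$ meets the union of the cubes in a subset of a translate of $B_{A_j}$.*

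*With weighted competition, the same conclusion can be achieved with at most $(\Theta^*(A_j)+\zeta)R^n$ parts per cube of type $j$.*

*Proof.* It suffices to put each intersection within an arbitrarily small distance of a translate of $B_{A_j}$. That statement can then be applied to $(1+\tau)A_j$ with $\tau$ small.

Let $d\ge1$ bound the diameters of the $B_{A_j}$, and fix $0<\eta<1/4$. Constants $C$ depend only on the matrices.

*Construction.* Fix a type, and write $A=A_j$, $B=B_A$ and $P=[0,R]^n$. Let $S$ be an admissible set of $\nu(A,R+4d)$ centers for $[-2d,R+2d]^n$. If $x\in P$ and $c$ is a nearest point of $S$, the segment $[x,c]$ lies in the cell of $c$. It cannot leave the larger cube, so
$$|x-c|\le d,\qquad x-c\in2B.\tag{6}$$
Call $\operatorname{dist}(x,\partial P)$ the *depth* of $x\in P$, and call the points of depth at most 1 the *collar*. Define
$$\rho(x)=\max\{0,\ d+\eta-\eta\operatorname{dist}(x,\partial P)\},\qquad D=\{x\in P:\operatorname{dist}(x,S)\le\rho(x)\}.$$
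The compact set $D$ contains the collar and $S\cap P$. Points of $D\setminus S$ have depth less than $1+d/\eta$.

Let $T$ be a maximal $\eta$-separated subset of $D\setminus S$, and let $\Omega$ be a finite $\eta$-net of the unit sphere. Put
$$Z_j=(S\cap P)\cup(T+\eta\Omega).$$
Every point of $D$ is within $2\eta$ of $Z_j$. Also $|Z_j|\le\nu(A,R+4d)+O_\eta(R^{n-1})$, which gives the required count for large $R$.

*Interaction between cubes.* In the assembled configuration, let $z$ be a center placed for $P$. Let $x$ belong to its cell and to one of the cubes, $P'$. If $x$ is in the collar of $P'$, then $|x-z|\le2\eta$.

Otherwise $P'=P$. Indeed, if $P'\ne P$, the segment $[x,z]$ contains a point of depth 1 in $P'$. This point lies in the cell of $z$, at distance at least $1-\eta$ from $z$. But it has a center within $2\eta$, a contradiction. It remains to treat $x\in P$ of depth greater than 1.

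*Old centers.* Let $z\in S\cap P$. If $z$ is not nearest to $x$ in $S$, then a nearest point $c\in S$ lies outside $P$. The segment $[x,c]$ passes through a point of depth 1, so
$$\operatorname{dist}(x,Z_j)\le|x-c|-1+2\eta<|x-z|,$$
a contradiction. Thus $x$ belongs to the intersection of $P$ with the old cell of $z$. That set contains $z$ and lies in a translate of $B$.

*New centers.* Let $z=y+\eta\omega$ with $y\in T$ and $\omega\in\Omega$. Every segment in (6) meets $D$, so
$$|x-y|\le\operatorname{dist}(x,D)+3\eta\le d+1.\tag{7}$$
Put $x'=x+\eta^{1/3}(y-x)\in P$. Let $c$ be a point of $S$ nearest to $x'$, and let $y'$ be the first point of $D$ on the segment from $x'$ to $c$. By (6), $x'-y'\in2B$.

If $y'\neq x'$, then $|y'-c|=\operatorname{dist}(y',S)=\rho(y')$. Since $\rho$ is $\eta$-Lipschitz,
$$|x'-y'|=\operatorname{dist}(x',S)-\rho(y')\le|x'-y|+\rho(y)-\rho(y')\le|x'-y|+C\eta.$$
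The final bound also holds if $y'=x'$.

Consider the affine function $q(w)=|w-y'|^2-|w-y|^2$. We have just shown that $q(x')\le C\eta$, while (7) gives $q(x)\ge-C\eta$. Therefore $|y-y'|^2=q(y)\le C\eta^{2/3}$. It follows that $x-y$ is within $C\eta^{1/3}$ of $2B$.

Finally, $z$ is nearest to $x$ among $y+\eta\Omega$, so $\omega$ maximizes $\omega\cdot(x-y)$ on $\Omega$. Hence $x-y$ is within $C\eta$ of the ray $\mathbb R_+\omega$. As $0$ is interior to $B$, the two estimates put $x-y$ within $C\eta^{1/3}$ of the segment $2B\cap\mathbb R_+\omega$. The collar points above satisfy this too. The segment has the form $[0,2b]$ with $b\in B$, and so lies in $b+B$. This proves the first assertion.

*Weighted competition.* Cover each cube of type $j$, with midpoint $p$, by at most $(\Theta^*(A_j)+\zeta)R^n$ sets $y+B_{A_j}$. Give each of them the affine score
$$K\big(|x-p|^2-|x|^2\big)+(x-y)^TA_j(x-y)-x^TA_jx.$$
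Within the union of the cubes, its cell lies within $o(1)$ of its own cube as $K\to\infty$. On this cell, $y$ is $A_j$-nearest among the points chosen for that cube. So the intersection lies within $o(1)$ of $y+B_{A_j}$. ∎

### 3.4. Proof of Theorem 1

The coefficient of $\nabla g\nabla g^T$ in $M_g$ is bounded above near $U$. Thus $M_g\preceq CI$, and both integrands are bounded. I give the argument for $N$. For $N^*$, replace $\Theta$ by $\Theta^*$ throughout.

*Upper bound.* Choose a compact set $K\subset U$ of points to which Lemma 5 applies, with $\operatorname{vol}(U\setminus K)<\zeta$. Cover $K$ by neighborhoods $V_1,\dots,V_J$ with their matrices $A_1,\dots,A_J$. Apply Lemma 6 to $A_0,\dots,A_J$ and scale by $\sqrt\varepsilon$.

Use the grid cubes that meet $U$, and call their union $U_\varepsilon$. For small $\varepsilon$, the $\varepsilon^{1/4}$-neighborhood of each cube meeting $K$ lies in some $V_j$. Give that cube type $j$, and give the remaining cubes type 0.

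Each cell meets $U$ inside an ellipsoid $y+\sqrt\varepsilon B_{A_j}$, with $y$ within $O(\sqrt\varepsilon)$ of its cube. Lemma 5 supplies a response for it. Consequently,
$$\varepsilon^{n/2}N(g,(1+\zeta)\varepsilon)\le\int_{U_\varepsilon}\big(\Theta(M_g)+2\zeta\big)+\big(\Theta(A_0)+\zeta\big)\operatorname{vol}(U_\varepsilon\setminus K).$$
Let $\varepsilon\to0$, and then $\zeta\to0$.

*Lower bound.* Take a network with error at most $\varepsilon$. Discard parts that repeat an earlier score, and parts whose cells have empty interior. The remaining cells cover $\mathbb R^n$. By continuity, each response is within $\varepsilon$ of $g$ on the intersection of its cell with $\operatorname{int}U$.

Let $O$ be the open set of interior points of $U$, off the walls, at which $M_g\succ0$. Fix $x_0\in O$, assume $g(x_0)>0$, and put $M_0=M_g(x_0)$ and $\mu=|\lambda'(g(x_0))|$. On a small closed ball $V\subset O$ about $x_0$,
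$$D^2\varphi\preceq-\mu M_0/(1+\zeta),\qquad \Theta(M_g)\le\Theta(M_0)+\zeta.$$
If $V$ and $\varepsilon$ are small, then $|g-E|\le\varepsilon$ at a point of $V$ implies $E>0$ and $|\varphi-\lambda(E)|\le(1+\zeta)\mu\varepsilon$ there. By Lemma 3, every cell meets $V$ inside a translate of $(1+\zeta)\sqrt\varepsilon B_{M_0}$.

Hence a closed axis-parallel cube $P\subset\operatorname{int}V$ meets at least
$$(1-o(1))(1+\zeta)^{-n}\,\Theta(M_0)\operatorname{vol}(P)\,\varepsilon^{-n/2}$$
cells. By convexity these cells have diameter $O(\sqrt\varepsilon)$, so the counts for finitely many disjoint cubes add. Such cubes can fill $O$ up to measure $\zeta$. Summing and letting $\zeta\to0$ gives
$$\liminf_{\varepsilon\to0}\varepsilon^{n/2}N(g,\varepsilon)\ge\int_O\Theta(M_g)=\int_U\Theta(M_g).\qquad∎$$

## 4. Rates Beyond the Saturation Order

When the limit in Theorem 1 is zero, the exponent itself can improve. For $2<s\le3$, write $g\in C^s$ if $D^2g$ is Hölder continuous with exponent $s-2$.

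**Theorem 2.** *Let $U=[0,1]^n$ and $2<s\le3$. Let $g$ be $C^s$ near $U$, with $0<g<2$, and let $\varphi=\log((2-g)/g)$.*

*(a) If $D^2\varphi$ has a positive eigenvalue at every point of $U$, then*
$$N(g,\varepsilon)=O\big(\varepsilon^{-(n-1)/2-1/s}\big).$$

*(b) If $n\ge2$, and $D^2\varphi\succ0$ and $\nabla\varphi^T(D^2\varphi)^{-1}\nabla\varphi\ge1+2e^{-\varphi}$ on $U$, then*
$$N(g,\varepsilon)=O\big(\varepsilon^{-(n-2)/2-2/s}\big).$$

*(c) Neither exponent can be lowered, even with weighted competition. For $s<3$, each order is attained by a single target for all small $\varepsilon$.*

*Proof.* Let $\delta=\sqrt\varepsilon$, and take $r$ comparable to $\varepsilon^{1/s}$, so that $r/\delta\to\infty$. The remainder in (5) is now $O(|z|^s)$. It therefore suffices to make each cell meet $U$ inside a set
$$\{y+z:\ |z|\le Cr,\ \operatorname{dist}(z,L)\le C\delta\},\tag{8}$$
where $y\in U$ and Lemma 4 applies uniformly to $(y,L)$. The error is then $O(\varepsilon)$, and rescaling $\varepsilon$ removes the constant.

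(a) Divide $U$ into finitely many congruent closed cubes $P$, each with a unit vector $e$ such that $e^TD^2\varphi\,e>0$ on $P$. Take $r=k\delta$ with $k$ an integer. For each $P$, use orthonormal coordinates with last axis $e$, and set
$$\rho(x)=\Big(r-\tfrac1k\big(\operatorname{dist}(x,\mathbb R^n\setminus P)-2r\big)_+\Big)_+.$$
Use as centers those of the following points that lie in $P$:
$$q+\tfrac jk\,\rho(q)\,e,\qquad q\in\delta\mathbb Z^{n-1}\times r\mathbb Z,\quad 0\le j<k.$$
The $k$ copies of $q$ coincide outside a boundary layer of width $O(r^2/\delta)$. Since $r^3=O(\delta^2)$, the number of distinct centers is
$$O(r^{-1}\delta^{1-n}+r^2\delta^{-n-1})=O(r^{-1}\delta^{1-n}).$$

Every point of $U$ has a center within $Cr$. The centers include all points of $\delta\mathbb Z^n\cap P$ within $r$ of $\partial P$. So every point within $r/2$ of the boundary of its own cube has a center within $C\delta$.

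Let $y\in P$ be a center, and let $y+z\in U$ lie in its cell. If $\operatorname{dist}(y,\partial P)\le2\delta$, then all points of $U$ within $r/4$ of $y$ have a center within $C\delta$. Convexity of the cell forces $|z|\le C\delta$.

Otherwise, for each $i<n$ and each sign, there is a center $y\pm\delta e_i+\Delta e$ with $|\Delta|\le\delta/k$. Comparing distances gives $2(\pm\delta z_i+\Delta z_n)\le\delta^2+\Delta^2$, and hence
$$|z_i|\le\delta+|z_n|/k\le C\delta.$$
In both cases (8) holds with $L=\mathbb Re$.

(b) Take $1/r$ to be an integer and divide $U$ into cubes of side $r$. At the midpoint $y$ of each, let $X=(D^2\varphi)^{-1}\nabla\varphi\neq0$. Choose a $(\delta/r)$-net of the unit sphere of $X^\perp$ with $O((r/\delta)^{n-2})$ points $\omega$, and use the centers $y+r\omega/4$. There are $O(r^{-2}\delta^{2-n})$ centers in all.

If $y+z\in U$ lies in the cell of $y+r\omega/4$, then $|z|\le Cr$, and $\omega$ maximizes $\omega\cdot z$ on the net. The projection of $z$ onto $X^\perp$ is therefore within $C\delta$ of $\mathbb R_+\omega$. So (8) holds with $L=\operatorname{span}(X,\omega)$.

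(c) Let $k=1$ for (a) and $k=2$ for (b). For every $\sigma\in(2,3)\cup(3,4)$, I construct a target of Hölder smoothness $\sigma$ that satisfies the relevant curvature hypothesis and has
$$N^*(g,\varepsilon)\ge c\,\varepsilon^{-(n-k)/2-k/\sigma}\tag{9}$$
for all small $\varepsilon$. Taking $\sigma=s$, or letting $\sigma\downarrow3$ when $s=3$, proves (c).

*An oscillating function.* Let $W(x)=\sum_{j=1}^n3^j\sin x_j$. Along any line, the amplitude of the largest nonconstant term exceeds the sum of the amplitudes of the other nonconstant terms by at least 3. So $W$, minus a suitable constant, is alternately $\ge3$ and $\le-3$ infinitely often along every ray. Starting points modulo $2\pi$ and directions form a compact set. Hence there is a length $T$ such that, on every segment of length $T$, the function $W$ minus some constant is alternately $>2$ and $<-2$ at 17 successive points.

*The target.* For $k=1$, put $\varphi_0=x_n^2-\sum_{j<n}x_j^2$. For $k=2$, put $\varphi_0=|x-x_*|^2$, where $\operatorname{dist}(x_*,U)\ge2$. In both cases $g_0=2/(1+e^{\varphi_0})$ satisfies the relevant hypothesis strictly. Define
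$$g=g_0+\tau\sum_{l\ge0}b^{-l\sigma}W(b^lx).$$
This Weierstrass series has Hölder smoothness $\sigma$, because $\sigma$ is not an integer.

On a segment of length $Tb^{-l}$, the sum of the terms of the series with index other than $l$ differs from a cubic polynomial by at most
$$Cb^{-l\sigma}\sum_{j\ge1}\big(T^4b^{-j(4-\sigma)}+b^{-j\sigma}\big).$$
Fix $b$ so large that this is at most $b^{-l\sigma}/2$. Then fix $\tau>0$ so small that the hypothesis persists and $\|D^2\varphi-D^2\varphi_0\|\le1$ on $U$.

*Diameters of cells.* Let $l$ be the largest integer with $\tau b^{-l\sigma}\ge\varepsilon$. For small $\varepsilon$, the smooth function $g_0$ is within $O(b^{-4l})\le\tau b^{-l\sigma}/2$ of a cubic on every segment of length $Tb^{-l}$ in $U$. On such a segment there is thus a cubic $p$ for which $g-p$ is alternately $>\varepsilon$ and $<-\varepsilon$ at 17 points.

If a plain response $E$ were within $\varepsilon$ of $g$ on the segment, then $E-p$ would have 16 zeros without vanishing identically. By (3), the function $(1+e^{u_1})(1+e^{u_2})(E-p)$ is a sum of four real exponentials with coefficients of degree at most 3. A nonzero sum of this kind has at most $4\cdot4-1=15$ real zeros, by Rolle's theorem [14, Part V, Problem 75]. This is a contradiction.

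Fix a closed ball $V\subset\operatorname{int}U$ off the walls, and discard redundant parts as in Section 3.4. We have shown that each cell meets $V$ in a set of diameter $O(\varepsilon^{1/\sigma})$.

*Volumes of cells.* For $k=1$, Lemma 3 bounds the diameters of the sections $x_n=\text{const}$ of this set by $O(\sqrt\varepsilon)$. For $k=2$, the response is constant along some subspace of dimension $n-2$. On sections parallel to that subspace, $\varphi$ varies by $O(\varepsilon)$. Since $D^2\varphi\succeq I$, these sections also have diameter $O(\sqrt\varepsilon)$.

By Fubini's theorem, each cell covers volume $O(\varepsilon^{(n-k)/2+k/\sigma})$ of $V$. This proves (9). ∎

## 5. Two Example Functions

On $[0,1]^n$, consider
$$g_+(x)=1+\frac{|x|^2}{2n},\qquad g_-(x)=1-\frac{|x|^2}{2n}.$$
An affine function can approximate either of them within $\varepsilon$ on a convex set only if that set has diameter $O(\sqrt\varepsilon)$. With affine experts on convex cells, both therefore have best error of order $m^{-2/n}$.

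A WTAENN separates the two. We have $M_{g_+}\succ0$ everywhere, so $m^{2/n}e_m(g_+)$ has a positive limit. We have $M_{g_-}\prec0$ everywhere, so Theorem 2(a) gives $e_m(g_-)=O(m^{-6/(3n-1)})$.

More generally, if $|g|\le1$ and $g\,\Delta g\le0$, then $M_g$ has nonpositive trace, and $e_m(g)=o(m^{-2/n})$. This covers harmonic functions bounded by 1 and products of sines of distinct variables. For one input and an interval $U$, Theorem 1 and Lemma 1 give
$$\sqrt\varepsilon\,N(g,\varepsilon)\to\frac14\int_U\sqrt{\max\{M_g,0\}}\,dx.$$

## 6. Conclusions

The universal approximation property of the WTAENN has an exact quantitative form. For every $C^2$ target in the range of the network, the normalized number of parts converges, and only the region where $M_g$ is positive definite contributes to the limit. Under the conditions of Theorem 2, the two neurons of a part cancel curvature in one or two directions, which gives faster rates with optimal exponents.

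Two questions remain open. For general $A$, the density $\Theta(A)$ is defined by a geometric optimization problem, and is evaluated here only up to a factor depending on $n$. Also, Theorem 2 does not determine the exact order for every individual target whose limit vanishes.
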